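# Regularized gradient methods with large step sizes for finding the minimum-norm stable solution of a smooth convex minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized gradient-projection algorithm finds the minimum-norm solution when its step size is below $2/L$. We ask what it finds with a larger constant step size $\lambda$, and answer this for the unconstrained iteration $x_{n+1}=x_n-\lambda(\nabla g(x_n)+\beta_nx_n)$, where $g$ is a convex $C^3$ function on $\mathbb R^d$. Call a minimizer $p$ stable if $\lambda\|\nabla^2g(p)\|\le2$. Assume that $\nabla g$ satisfies the inverse strong monotonicity inequality against a single minimizer, with a constant above $\lambda/2$, and that the regularized and unregularized steps have invertible Jacobians. If $\sum\beta_n=\infty$ and $n\beta_n\to0$, then for almost every initial point the iterates converge to the stable minimizer of least norm. The invertibility assumption can be dropped when the $\beta_n$ are suitably randomized. The scale $1/n$ is sharp: for $\lambda\beta_n=1/(n+1)$, and for regular slower choices, a planar example diverges from an open set of initial points. As an application, we find the limit for every step size in a split feasibility problem, with randomized $\beta_n$.

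*Keywords:* Regularized gradient method, convex minimization, minimum-norm solution, large step size, edge of stability.

*2020 MSC:* 90C25, 65K05, 47J25, 37N40.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, with metric projection $P_C$. Consider the problem
$$\min_{x\in C}g(x),\tag{1.1}$$
where $g$ is convex and the solution set $U$ is nonempty. A standard way to reach the minimum-norm solution $q=P_U(0)$ is the regularized gradient-projection algorithm
$$x_{n+1}=P_C\big(I-\lambda(\nabla g+\beta_nI)\big)x_n,\tag{1.2}$$
where $\beta_n>0$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Its usual analysis assumes that $\nabla g$ is $L$-Lipschitz.

In 2011, Xu [17] proved strong convergence to $q$ for a version of (1.2) with vanishing step sizes. In 2016, Tian and Zhang [15] combined (1.2) with the resolvent of an equilibrium bifunction $\varphi$ and obtained the minimum-norm common solution for constant $\lambda<2/(2+L)$. They stress the importance of this bound [15, Remark 3.3]. Both of their numerical examples use $\varphi=0$, $P_C=I$ and $\beta_n=1/(n+1)$. In 2019, May [12] proved convergence of (1.2) to $q$ for $\lambda<2/L$ and decreasing $\beta_n$.

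When $U$ contains many points, the curvature of $g$ may vary along $U$. A step size can then be too large at $q$ and admissible at other solutions. Regularization pulls the iterates towards $q$, while the gradient step repels them from it. *Does the algorithm still converge, and which solution does it select?*

We study this question for $C=\mathbb R^d$ and $\varphi=0$, that is, for
$$x_{n+1}=x_n-\lambda\big(\nabla g(x_n)+\beta_nx_n\big),\qquad n\ge1,\tag{1.3}$$
with $g$ convex and of class $C^3$. Put
$$\sigma(x)=\|\nabla^2g(x)\|,\qquad U_\lambda=\{p\in U:\lambda\sigma(p)\le2\}.$$
The set $U_\lambda$ of *stable solutions* is closed and convex. When it is nonempty, we call $q_\lambda=P_{U_\lambda}(0)$ the *minimum-norm stable solution*.

The level $\lambda\sigma=2$ is known in machine learning as the edge of stability [5]. In 2023, Damian, Nichani and Lee [6] showed, under assumptions that include a simple top eigenvalue, that gradient descent tracks a curvature-constrained descent for a finite time. In 2025, Cohen et al. [4] developed this into the heuristic central flow. In 2026, Berthier [2] formally derived that gradient descent on $g+\varepsilon h$ follows, as $\varepsilon\to0$, the gradient flow of $h$ on the stable minimizers of $g$. This is the closest earlier work, and with $h=\frac12\|\cdot\|^2$ it suggests $q_\lambda$ as the candidate limit. However, the derivation assumes that the limiting path remains stable, and Berthier notes that this can fail. A fixed regularization parameter is studied in [10, 14], and local convergence without regularization in [11]. To our knowledge, no convergence theorem for (1.3) has been given when $q$ is unstable.

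In this article we use the following conditions.

- **(H1)** There is $z_0\in U$ with $\lambda\sigma(z_0)<2$.
- **(H2)** There are $z_0\in U$ and $\mu>\lambda/2$ such that $\langle\nabla g(x),x-z_0\rangle\ge\mu\|\nabla g(x)\|^2$ for all $x$.
- **(H3)** The matrix $I-\lambda(\nabla^2g(x)+\beta I)$ is invertible for all $x$ and all $\beta\in\{0,\beta_1,\beta_2,\dots\}$.

Condition (H2) is the usual inverse strong monotonicity, required against one minimizer only. It implies (H1), and it allows $\lambda L$ to be arbitrarily large.

Under (H2) and (H3), we prove that $x_n\to q_\lambda$ for almost every $x_1$ whenever $\sum\beta_n=\infty$ and $n\beta_n\to0$. The result is global. It needs no added noise, no growth condition around $U$, and no restriction on the multiplicity of the top eigenvalue. We then remove (H3) for randomized parameters. We also show that, when $\lambda\beta_n<1$ and $n\beta_n$ is monotone, the condition $n\beta_n\to0$ is necessary for the conclusion to hold for all such $g$.

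The threshold comes from delayed loss of stability, a phenomenon studied by Neishtadt [13]. After $n$ steps the unstable component can be exponentially small in $n$, so it needs a number of steps proportional to $n$ to become visible. The condition $n\beta_n\to0$ makes the regularization negligible during this delay.

Sections 4 and 5 contain an application and an explicit example.

## 2. Preliminaries

From now on, $g:\mathbb R^d\to\mathbb R$ is convex and $C^3$, $U\ne\emptyset$, and $\min g=0$. We assume $\lambda>0$, $\beta_n>0$ and $\beta_n\to0$, and write
$$\alpha_n=\lambda\beta_n,\qquad T=I-\lambda\nabla g,\qquad T_n=T-\alpha_nI.$$
Thus (1.3) reads $x_{n+1}=T_nx_n$. The least singular value of $DT_n(x)$ is $s_n(x)$. Open and closed balls are $B(p,r)$ and $\bar B(p,r)$, Lebesgue measure is $|\cdot|$, and $M$ is a constant that may change between occurrences.

**Lemma 2.1.**

1. *The function $\sigma$ is convex on $U$. Hence $U_\lambda$ is closed and convex.*
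2. *(H2) implies (H1).*
3. *If $\nabla g$ is $L$-Lipschitz, $g(x)\le\frac{L_0}2\|x-z_0\|^2$ for all $x$, and $\lambda<1/L+1/L_0$, then (H2) holds.*

*Proof.* (1) For $z\in U$ we have $\langle\nabla^2g(z)h,h\rangle=\lim_{t\to0}2g(z+th)/t^2$, which is convex in $z$. Take the supremum over unit vectors $h$.

(2) Put $x=z_0+th$, where $h$ is a top eigenvector of $\nabla^2g(z_0)$, and let $t\to0$. This gives $\sigma(z_0)\ge\mu\sigma(z_0)^2$, so $\sigma(z_0)\le1/\mu<2/\lambda$.

(3) Let $G=\nabla g(x)$. As in [7], convexity and the quadratic bound give
$$\frac{\|G\|^2}{2L_0}\ge g(z_0+G/L_0)\ge g(x)+\langle G,z_0-x\rangle+\frac{\|G\|^2}{L_0}.$$
Since $g(x)\ge\|G\|^2/(2L)$, we may take $\mu=\frac12(1/L+1/L_0)$. □

We describe a gradient step by its half-step and its midpoint, as in [9]:
$$w=w(x)=\tfrac\lambda2\nabla g(x),\qquad m=x-w.$$
Then $x=m+w$ and $Tx=m-w$. For $z\in U$, define
$$V_z(x)=\|x-z\|^2-\tfrac\lambda2g(x),\qquad\gamma(z)=\tfrac1\lambda-\tfrac12\sigma(z),$$
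and let $c_x(w)=\frac16D^3g(x)[w,w,w]$.

**Lemma 2.2.** *For $x\in\mathbb R^d$ and $z\in U$,*
$$\|Tx-z\|^2-\|x-z\|^2\le2\lambda\big(g(z+w)-g(x)\big).\tag{2.1}$$
*Moreover, as $w\to0$, uniformly for $x$ and $z$ in bounded sets,*
$$\frac{V_z(Tx)-V_z(x)}{2\lambda}\le-\gamma(z)\|w\|^2-g(m)+c_z(w)+c_x(w)+o(\|w\|^3).\tag{2.2}$$

*Proof.* The left side of (2.1) equals $4\langle w,z-m\rangle$, and convexity gives $g(z+w)\ge g(x)+\frac2\lambda\langle w,z-m\rangle$. This proves (2.1).

Put $h(t)=g(m+tw)$. By (2.1), the left side of (2.2) is at most $g(z+w)-\frac34h(1)-\frac14h(-1)$. Taylor's formula gives
$$\tfrac34h(1)+\tfrac14h(-1)=h(0)+\tfrac12h'(1)-c_x(w)+o(\|w\|^3),$$
as one checks on the monomials $1,t,t^2,t^3$. It also gives
$$g(z+w)\le\tfrac12\sigma(z)\|w\|^2+c_z(w)+o(\|w\|^3).$$
Since $h(0)=g(m)$ and $h'(1)=\frac2\lambda\|w\|^2$, we obtain (2.2). □

The next lemma covers the critical case $\lambda\sigma(p)=2$, where $T$ need not be nonexpansive on any neighbourhood of $p$.

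**Lemma 2.3.** *Assume (H1), and let $p\in U_\lambda$ and $\varepsilon>0$. There is $\delta>0$ such that every finite sequence satisfying*
$$\xi_{k+1}=T\xi_k+e_k,\qquad\|\xi_0-p\|<\delta,\qquad\sum_k\|e_k\|<\delta$$
*remains in $B(p,\varepsilon)$.*

*Proof.* Let $x$ and $z\in U_\lambda$ be near $p$, and put $w^+=w(Tx)$. Then $\|w^+\|\le M\|w\|$. Add (2.2) at $x$ and at $Tx$, and drop the two nonpositive terms of the second inequality. As $x,z\to p$, we get
$$\frac{V_z(T^2x)-V_z(x)}{2\lambda}\le-\gamma(z)\|w\|^2-g(m)+2\big(c_p(w)+c_p(w^+)\big)+o(\|w\|^3).$$

We show that the cubic terms nearly cancel. We have
$$w+w^+=\tfrac\lambda2\big(\nabla g(m+w)+\nabla g(m-w)\big)=\lambda\nabla g(m)+O(\|w\|^2).$$
Also $\|\nabla g(m)\|^2\le Mg(m)$, because $g\ge0$ and $\nabla g$ is locally Lipschitz. Since $c_p$ is an odd cubic form,
$$2|c_p(w)+c_p(w^+)|\le M\|w\|^2\|w+w^+\|\le g(m)+M\|w\|^4.$$
Therefore
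$$V_z(T^2x)-V_z(x)\le2\lambda\big(-\gamma(z)+o(\|w\|)\big)\|w\|^2.\tag{2.3}$$

Shrink $\varepsilon$ so that $\lambda\sigma\le8/3$ on $B(p,\varepsilon)$. For $x$ and $z\in U$ in this ball,
$$\tfrac13\|x-z\|^2\le V_z(x)\le\|x-z\|^2.\tag{2.4}$$
Take $z=p+t(z_0-p)$, $r=t(1+\|z_0-p\|)$ and $W=\bar B(z,3r)$. Lemma 2.1 gives $\gamma(z)\ge t\gamma(z_0)$, while $\|w\|\le Mt$ on $W$. So for small $t>0$, (2.3) yields $V_z(T^2x)\le V_z(x)$ on $W$. Fix such a $t$ for which $W$, $T(W)$ and $T^2(W)$ lie in $B(p,\varepsilon/2)$.

If $\delta$ is small and $\xi_k\in W$, then $\xi_{k+1},\xi_{k+2}\in B(p,\varepsilon)$ and
$$V_z(\xi_{k+2})\le V_z(\xi_k)+M(\|e_k\|+\|e_{k+1}\|).$$
Require also $\delta\le t$ and $M\delta\le2r^2$. Then $\|\xi_0-z\|\le r$. By induction and (2.4), $V_z(\xi_{2k})\le3r^2$ and $\xi_{2k}\in W$ for every $k$. Hence the whole sequence lies in $B(p,\varepsilon)$. □

The next two lemmas make quantitative the known principle that almost no orbit converges to an unstable fixed point [1, 8].

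**Lemma 2.4.** *Let $p\in U\setminus U_\lambda$. There are $\rho_p>0$ and $\theta_p\in(0,1)$ with the following property. Let $E(p,n,l)$ be the set of $\xi_n$ for which the points $\xi_n,\dots,\xi_{n+l}$, defined by $\xi_{k+1}=T_k\xi_k$, all lie in $\bar B(p,\rho_p)$. Then, for all large $n$ and all $l\ge0$,*
$$|E(p,n,l)|\le(2\rho_p)^d\theta_p^{\,l}.$$

*Proof.* The matrix $A=DT(p)$ is symmetric, with eigenvalues at most $1$. Let $X\ne\{0\}$ be the span of its eigenvectors with eigenvalues below $-1$. For some $\eta>0$, we have $\|Ah\|\ge(1+4\eta)\|h\|$ on $X$ and $\|Ah\|\le\|h\|$ on $X^\perp$. Choose $\rho_p$ so that $\|DT_k-A\|\le\eta$ on $\bar B(p,\rho_p)$ for all large $k$.

Write the difference of two orbits in this ball as $h_k'+h_k''$, with $h_k'\in X$ and $h_k''\in X^\perp$. If $\|h_k''\|\le\|h_k'\|$, then
$$\|h_{k+1}''\|\le(1+2\eta)\|h_k'\|\le\|h_{k+1}'\|.$$
Thus each line parallel to a fixed nonzero vector of $X$ meets the closed set $E(p,n,l)$ in a set of diameter at most $2\rho_p(1+2\eta)^{-l}$. Fubini's theorem gives the claim with $\theta_p=(1+2\eta)^{-1}$. □

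**Lemma 2.5.** *For each closed ball $W$ there is $M$ such that, for all $n$, all $s\in(0,1]$ and all Borel sets $E$,*
$$\big|\{x\in W:s_n(x)\ge s,\ T_nx\in E\}\big|\le(M/s)^{2d}|E|.$$

*Proof.* The maps $DT_n$ have a common Lipschitz constant $\Lambda\ge1$ on $W$. Cut $W$ by a grid into at most $(M/s)^d$ convex pieces of diameter at most $s/(2\Lambda)$. If a piece contains a point where $s_n\ge s$, then $\|T_ny-T_ny'\|\ge\frac s2\|y-y'\|$ on that piece. The part of the piece mapped into $E$ therefore has measure at most $(2/s)^d|E|$. Now sum over the pieces. □

**Lemma 2.6** ([16])**.** *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where $t_n\in[0,1]$ and $\sum t_n=\infty$. If $\limsup\delta_n\le D$ with $D\ge0$, then $\limsup a_n\le D$.*

The cited statement is the case $D=0$. The general case follows by applying it to $\max\{a_n-D,0\}$.

Our examples are built from the following function.

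**Lemma 2.7.** *For each $r\in\mathbb N$ there is a convex $C^\infty$ function $\psi\ge0$ on $\mathbb R\times\mathbb R^r$ such that, with $\rho=(v^2+\|y\|^2)^{1/2}$:*

1. *$\psi(v,y)=\rho-v$ when $\rho\ge1$, and $\|\nabla^2\psi\|\le6/5$ everywhere;*
2. *the zero set of $\psi$ is $[1,\infty)\times\{0\}$, and $\nabla^2\psi(v,0)=\operatorname{diag}(0,I/v)$ there;*
3. *$\psi(\xi)\le\frac4Z\|\xi-(Z,0)\|^2$ for all $\xi$ and all $Z\ge2$.*

*Proof.* Choose a smooth $\chi$ with $\chi(t)=t$ for $t\ge1$, such that $0\le\chi''\le6/5$, $\int\chi''=1$, and $\chi''>0$ exactly on $(1/10,1)$. Then $\chi$ is convex, nondecreasing and constant near $0$, and $\chi(t)>t$ for $t<1$.

Put $\psi=\chi(\rho)-v$. Its Hessian eigenvalues are $\chi''(\rho)$ and $\chi'(\rho)/\rho$, and (1) and (2) follow. If $\|\xi-(Z,0)\|\le Z/2$, then $\psi(\xi)\le\|y\|^2/(2v)\le\|y\|^2/Z$. Otherwise (3) holds because $\psi$ is $2$-Lipschitz. □

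## 3. Main results

We begin with two situations in which the sequence (1.3) is bounded and satisfies, for some $M_0$,
$$\sum_{k=n}^{n'}\|\nabla g(x_k)\|^2\le M_0\Big(1+\sum_{k=n}^{n'}\beta_k\Big),\qquad n\le n'.\tag{3.1}$$

Suppose first that (H2) holds. For large $n$ we have $2(1-\alpha_n)\mu\ge\lambda$, and expanding the square gives
$$\|(1-\alpha_n)(x-z_0)-\lambda\nabla g(x)\|\le(1-\alpha_n)\|x-z_0\|.$$
Hence $\|x_{n+1}-z_0\|\le\max\{\|x_n-z_0\|,\|z_0\|\}$. So $\{x_n\}$ is bounded, uniformly for $x_1$ in a bounded set. Moreover,
$$\|Tx-z_0\|^2\le\|x-z_0\|^2-\lambda(2\mu-\lambda)\|\nabla g(x)\|^2.$$
Since $x_{k+1}=Tx_k+O(\beta_k)$, summation gives (3.1).

Suppose next that (H1) holds, $\{x_n\}$ is bounded and $g(x_n)\to0$. Then $w(x_n)\to0$, and (2.2) gives
$$V_{z_0}(Tx_n)\le V_{z_0}(x_n)-\lambda\gamma(z_0)\|w(x_n)\|^2$$
for large $n$. As $V_{z_0}$ is bounded and Lipschitz on bounded sets, (3.1) follows again.

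**Proposition 3.1.** *Assume (H1) and $\sum\beta_n=\infty$. Let $\nu\ge0$ and $\ell_n=\lceil n(1+\nu\log n)\rceil$, and suppose that*
$$\lim_{n\to\infty}\sum_{k=n}^{n+K\ell_n}\beta_k=0\qquad\text{for every }K\in\mathbb N.\tag{3.2}$$
*Then the following holds for almost every $x_1$. If the sequence (1.3) is bounded, satisfies (3.1), and has $\inf_kk^\nu s_k(x_k)>0$, then it converges to $q_\lambda$.*

*Proof.* **Step 1. The orbit cannot stay long near an unstable solution.** Choose a countable set $\mathcal P\subset U\setminus U_\lambda$ such that the balls $B(p,\rho_p/2)$, $p\in\mathcal P$, cover $U\setminus U_\lambda$. Let $\Omega_j$ be the set of $x_1$ such that $\|x_k\|\le j$ and $s_k(x_k)\ge k^{-\nu}/j$ for all $k$. Applying Lemma 2.5 at the first $n-1$ steps gives
$$|\{x_1\in\Omega_j:x_n\in E\}|\le e^{M_j\ell_n}|E|,$$
with $M_j$ independent of $n$ and $E$.

For $p\in\mathcal P$, choose an integer $K$ with $\theta_p^K\le e^{-M_j-1}$, and take $E=E(p,n,K\ell_n)$. By Lemma 2.4, the measure above is at most $(2\rho_p)^de^{-\ell_n}$ for large $n$, which is summable. We apply the Borel–Cantelli lemma for each $j$ and $p$. Almost every $x_1\in\bigcup_j\Omega_j$ then has the following property.

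(E) For each $p\in\mathcal P$ there is $K_p$ such that, for all large $n$, the points $x_n,\dots,x_{n+K_p\ell_n}$ do not all lie in $\bar B(p,\rho_p)$.

Fix a bounded orbit satisfying (E) and (3.1).

**Step 2. The orbit returns often to $U_\lambda$.** Let $0<\varepsilon<1$. We find integers $N(n)\ge n$ with $\sum_{k=n}^{N(n)}\beta_k\to0$ such that, for large $n$, some $k\in[n,N(n)]$ satisfies $d(x_k,U_\lambda)<\varepsilon$.

The compact set
$$Y=\{p\in U:\|p\|\le1+\sup_k\|x_k\|,\ d(p,U_\lambda)\ge\varepsilon/2\}$$
is covered by finitely many balls $B(p_j,\rho_{p_j}/2)$ with $p_j\in\mathcal P$. Take $\rho\in(0,\varepsilon]$ and $K\in\mathbb N$ with $\rho\le\rho_{p_j}$ and $K\ge K_{p_j}$ for all these $j$. By boundedness, there is $\delta>0$ such that $\lambda^2\delta\le\rho^2/16$ and
$$\|\nabla g(x_k)\|^2\le\delta\ \Longrightarrow\ d(x_k,U)<\rho/4.$$

Fix an integer $J\ge2M_0/\delta$. Put $n_0=n$, $n_{i+1}=n_i+K\ell_{n_i}$ and $N(n)=n_J$. By (3.2), $\sum_{k=n}^{N(n)}\beta_k\to0$. By (3.1), for large $n$ one of the $J$ blocks satisfies
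$$\sum_{n_i\le k<n_{i+1}}\|\nabla g(x_k)\|^2\le\delta.$$

Let $p=P_Ux_{n_i}$, so that $\|x_{n_i}-p\|<\rho/4$. Since $\langle\nabla g(x_k),x_k-p\rangle\ge0$,
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2+\lambda^2\|\nabla g(x_k)\|^2+M\beta_k.$$
Thus $\|x_k-p\|^2\le\rho^2/8+o(1)<\rho^2/4$ for $n_i\le k\le n_{i+1}$. If $p\in Y$, these iterates all lie in one of the balls $\bar B(p_j,\rho_{p_j})$, contrary to (E). Hence $d(p,U_\lambda)<\varepsilon/2$ and $d(x_{n_i},U_\lambda)<\varepsilon$.

**Step 3. Every cluster point lies in $U_\lambda$.** For fixed $\varepsilon$ and large $k$, let $k'\le k$ be the last index with $d(x_{k'},U_\lambda)<\varepsilon$. Step 2 shows that $k'\to\infty$ and $k<N(k'+1)$. Hence $\sum_{i=k'}^k\beta_i\to0$ as $k\to\infty$.

Let $\bar x$ be a cluster point. A diagonal choice as $\varepsilon\to0$ gives indices $k_j'\le k_j$ and a point $p\in U_\lambda$ with
$$x_{k_j}\to\bar x,\qquad x_{k_j'}\to p,\qquad\sum_{i=k_j'}^{k_j}\beta_i\to0.$$
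Lemma 2.3, with the errors $-\alpha_ix_i$, shows that $\bar x=p$.

**Step 4. The limit is $q_\lambda$.** By Step 3, $w_n=w(x_n)\to0$, $x_{n+1}-x_n\to0$ and $\limsup\sigma(x_n)\le2/\lambda$. Taylor's formula gives
$$0\le g(x_n-w_n)\le g(x_n)-\big(\tfrac1\lambda-o(1)\big)\|w_n\|^2.$$
Fix $t\in(0,1)$ and put $z=q_\lambda+t(z_0-q_\lambda)$. Then $\lambda\sigma(z)<2$, so for large $n$,
$$g(z+w_n)\le\big(\tfrac12\sigma(z)+o(1)\big)\|w_n\|^2\le g(x_n).$$
By (2.1), $\|Tx_n-z\|\le\|x_n-z\|$. Consequently,
$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|x_n-z\|^2-2\alpha_n\langle x_n,x_{n+1}-z\rangle\\&=(1-2\alpha_n)\|x_n-z\|^2+2\alpha_n\big(\langle-z,x_n-z\rangle+o(1)\big).\end{aligned}$$

Since $q_\lambda=P_{U_\lambda}(0)$, Step 3 gives $\limsup\langle-q_\lambda,x_n-q_\lambda\rangle\le0$. So $\limsup\langle-z,x_n-z\rangle\le Mt$, with $M$ independent of $t$. Lemma 2.6 yields $\limsup\|x_n-z\|^2\le Mt$. Letting $t\to0$, we obtain $x_n\to q_\lambda$. □

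**Theorem 3.2.** *Let $g$ be a convex $C^3$ function on $\mathbb R^d$, and assume (H1) and (H3). Let $\{x_n\}$ be generated by (1.3), where*
$$\beta_n>0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad\lim_{n\to\infty}n\beta_n=0.$$
*Then, for almost every $x_1\in\mathbb R^d$:*

(a) *if $\{x_n\}$ is bounded and $g(x_n)\to\min g$, then $x_n\to q_\lambda$;*

(b) *if (H2) holds, then $x_n\to q_\lambda$.*

*Proof.* In both cases the orbit is bounded and satisfies (3.1). The set $\{0,\beta_1,\beta_2,\dots\}$ is compact, so (H3) gives $\inf_ks_k(x_k)>0$. Also,
$$\sum_{k=n}^{(K+1)n}\beta_k\le\big(1+\log(K+1)\big)\sup_{k\ge n}k\beta_k\to0.$$
Apply Proposition 3.1 with $\nu=0$. □

**Theorem 3.3.** *Let $g$ be a convex $C^3$ function on $\mathbb R^d$, and assume (H1). Let $\{\tau_n\}$ satisfy*
$$\inf_nn^2\tau_n>0,\qquad\sum_{n=1}^\infty\tau_n=\infty,\qquad\lim_{n\to\infty}n\tau_n\log\log n=0,$$
*for instance $\tau_n=1/((n+1)\log(n+1))$. Choose the $\beta_n$ independently and uniformly in $[\tau_n,2\tau_n]$. Then, with probability one, conclusions (a) and (b) of Theorem 3.2 hold for almost every $x_1$.*

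*Proof.* Fix $x_1$. The point $x_k$ is independent of $\beta_k$, and $s_k(x_k)$ is the minimum of $|1-\lambda\vartheta-\lambda\beta_k|$ over the eigenvalues $\vartheta$ of $\nabla^2g(x_k)$. Hence
$$\mathbb P\big(s_k(x_k)\le t\big)\le\frac{2dt}{\lambda\tau_k},\qquad t\ge0.$$
Take $t=0$ and $t=k^{-4}$. The Borel–Cantelli lemma shows that $\inf_kk^4s_k(x_k)>0$ almost surely. By Fubini's theorem, almost every sequence $\{\beta_n\}$ has this property for almost every $x_1$.

For $\nu=4$ and every realization of $\{\beta_n\}$,
$$\sum_{k=n}^{n+K\ell_n}\beta_k\le2\big(1+\log(1+K\ell_n/n)\big)\sup_{k\ge n}k\tau_k\to0,$$
because the logarithmic factor is $O(\log\log n)$. Proposition 3.1 now applies. □

The next theorem shows that the scale $1/n$ in Theorem 3.2 is sharp, even for step sizes arbitrarily close to $2/L$.

**Theorem 3.4.** *Let $\lambda,\varepsilon>0$, $0<\lambda\beta_n<1$ and $\beta_n\to0$. Suppose that, for some $c>0$,*
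$$k\beta_k\ge c\,n\beta_n\qquad\text{whenever }k\ge n.\tag{3.3}$$
*Then there is a convex $C^\infty$ function $g$ on $\mathbb R^2$, satisfying (H2), (H3) and $\lambda\sup\sigma\le2+\varepsilon$, for which (1.3) fails to converge for every $x_1$ in a nonempty open set.*

*Proof.* **Choice of constants.** Condition (3.3) implies $\sum\alpha_n=\infty$. We first find $K\in\mathbb N$ such that, whenever $n_1<n_2$ and $l=n_2-n_1$,
$$\sum_{n_1\le k<n_2}\alpha_k\ge\frac1{15}\ \Longrightarrow\ \sum_{n_2\le k<n_2+Kl}\alpha_k\ge1.\tag{3.4}$$
Put $\omega=\max_{k\le n_2}k\alpha_k\ge\alpha_1$. The premise gives $1/15\le\omega l/n_1$, so $n_2\le(15\omega+1)l$. By (3.3), the second sum is at least
$$c\,\omega\log\Big(1+\frac K{15\omega+1}\Big).$$
This expression increases with $\omega$: for $s=15\omega+1$, both $\omega/s$ and $s\log(1+K/s)$ increase. Choose $K$ so that its value at $\omega=\alpha_1$ is at least $1$.

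Set $a=1/(400K)$ and $\delta=a/12$. Decrease $\varepsilon$ so that $\varepsilon\le1/2$ and $\frac65\varepsilon<1-\sup\alpha_n$.

**The function.** Let $h$ be smooth and even, with $h=0$ on $[-\delta,\delta]$, $0\le h''\le1$, and $h''(y)=1$ for $|y|\ge2\delta$. Then $h'(y)/y\ge1/2$ for $|y|\ge4\delta$. Define
$$\lambda g(u,y)=\big(1-\tfrac25\varepsilon\big)y^2+\varepsilon\psi(1+u,y)+\tfrac\varepsilon{10}h(y).$$
By Lemma 2.7, $U=[0,\infty)\times\{0\}$ and $U_\lambda=[1/4,\infty)\times\{0\}$.

Taking $Z=80$ in that lemma, we may use $z_0=(79,0)$, $\lambda L=2+\frac12\varepsilon$ and $\lambda L_0=2-\frac35\varepsilon$ in Lemma 2.1(3). Since $1/L+1/L_0\ge4/(L+L_0)>\lambda$, (H2) holds. One eigenvalue of $\lambda\nabla^2g$ is at most $\frac65\varepsilon$ and the other is at least $2-\frac45\varepsilon$, so (H3) holds.

Write $x_n=(u_n,y_n)$ and $\rho_n=((1+u_n)^2+y_n^2)^{1/2}$. For $u_n\ge0$ and $y_n\ne0$, the iteration is
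$$u_{n+1}=(1-\alpha_n)u_n+\frac{\varepsilon y_n^2}{\rho_n(\rho_n+1+u_n)},\qquad y_{n+1}=-\kappa_ny_n,\tag{3.5}$$
where
$$\kappa_n=1+\alpha_n+\varepsilon\Big(\frac1{\rho_n}-\frac45+\frac{h'(y_n)}{10y_n}\Big)\ge\frac12.$$
So the conditions $u_n\ge0$ and $y_n\ne0$ persist. The fraction in (3.5) lies between $\varepsilon y_n^2/(2\rho_n^2)$ and $\varepsilon y_n^2/2$.

Consider such orbits with $\|x_1\|\le1$. By (H2), they satisfy $\rho_n\le R$ for a common $R$. By (3.1), each has $\liminf\|\nabla g(x_n)\|=0$, and hence $\liminf|y_n|=0$. Choose $N$ so that
$$\alpha_n\le\min\{\varepsilon a,\ \varepsilon\delta^2/(2R^3)\},\qquad n\ge N.$$

**Claim 1.** *If $u_n\le\frac14-a$, then $u_k\ge0.3$ for some $k>n$.*

Suppose that $|y_i|<4\delta$ and $u_i\le\frac14-\frac a2$ for $n\le i\le k$. Then $\rho_i\le\frac54-\frac a4$, so $\kappa_i\ge1+\varepsilon a/7$. Summing a geometric series gives $\sum_{i=n}^ky_i^2\le128\delta^2/(\varepsilon a)$. Therefore
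$$u_{k+1}\le u_n+64\delta^2/a\le\tfrac14-\tfrac a2.$$
By induction, $|y_k|$ grows geometrically until it reaches $4\delta$.

Now let $|y_k|\ge4\delta$ and $u_k<0.3$. If $\rho_k\le4/3$, then $\kappa_k\ge1$. If $\rho_k>4/3$, then $|y_k|>1/4$, and so $|y_{k+1}|>1/8$. In both cases $|y_{k+1}|\ge4\delta$. Since $\liminf|y_k|=0$, the sequence $u_k$ must reach $0.3$.

**Claim 2.** *If $n\ge N$ and $u_n\ge0.3$, then $u_k\le\frac14-a$ for some $k>n$.*

Let $n_1\ge n$ be the first index with $|y_{n_1}|\le\delta$. By the choice of $N$, $u_k$ does not decrease before that time, so $u_{n_1}\ge0.3$.

While $u_k\ge0.28$ and $|y_k|\le\delta$, we have $\kappa_k\le1-\varepsilon/100$. This cannot last forever, since $\sum y_k^2<\infty$ and (3.5) would give $u_k\to0$. Let $n_2>n_1$ be the first index with $u_{n_2}<0.28$, and put $l=n_2-n_1$. Then
$$|y_{n_2}|\le\delta e^{-\varepsilon l/100},\qquad0.28>0.3\Big(1-\sum_{n_1\le k<n_2}\alpha_k\Big).$$
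In particular, the premise of (3.4) holds.

Put $n_3=n_2+Kl$, and suppose that $u_k>\frac14-a$ on $[n_2,n_3]$. There, $|y_k|\le\delta$ implies $\kappa_k\le1+2\varepsilon a$. By induction, $|y_k|\le\delta e^{-\varepsilon l/200}$ on the whole interval. From (3.4) and (3.5),
$$u_{n_3}\le\frac{0.28}e+\frac\varepsilon2Kl\delta^2e^{-\varepsilon l/100}\le0.104+50K\delta^2<\frac14-a.$$
This contradiction proves the claim.

**Conclusion.** The orbit of $(1/8,0)$ has $u_N\le1/8$. Thus every sufficiently close initial point with $y_1\ne0$ has $u_N<\frac14-a$. For these points the two claims apply alternately forever, and
$$\liminf u_n\le\tfrac14-a<0.3\le\limsup u_n.\qquad\square$$

**Corollary 3.5.** *Let $0<\lambda\beta_n<1$, $\beta_n\to0$ and $\sum\beta_n=\infty$, and let $\{n\beta_n\}$ be monotone. The following are equivalent:*

(i) *for every $d$ and every convex $C^3$ function on $\mathbb R^d$ satisfying (H2) and (H3), the sequence (1.3) converges for almost every $x_1$;*

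(ii) *$n\beta_n\to0$.*

*When they hold, the limit is $q_\lambda$ for almost every $x_1$.*

*Proof.* If $\{n\beta_n\}$ is monotone and does not tend to zero, then (3.3) holds. Apply Theorems 3.2 and 3.4. □

**Remark 3.6.**

(i) For $\lambda<2$, Theorem 3.4 applies to the choice $\beta_n=1/(n+1)$ used in [15]. On the same function, the choice $\beta_n=1/((n+2)\log(n+2))$ gives convergence to $q_\lambda=(1/4,0)$ for almost every $x_1$, although $q=(0,0)$.

(ii) The exceptional null set cannot be removed. In that example, every orbit starting in $U$ converges to $q$.

(iii) Steps 1 and 4 of Proposition 3.1 use neither (3.1) nor (3.2). So under (H1) and (H3), for any nonsummable $\beta_n\to0$ and almost every $x_1$, the only possible limit is $q_\lambda$.

(iv) We make no claim for active constraints, nonzero equilibrium bifunctions or infinite-dimensional spaces.

## 4. Application

The split feasibility problem of Censor and Elfving [3] asks for $x\in C$ with $Ax\in Q$. We take $C=\mathbb R^d$, $Ax=(\langle a,x\rangle,Sx)$ and $Q=[1,\infty)\times\{b\}$, where $S$ is a nonzero $r\times d$ matrix. The problem becomes
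$$Sx=b,\qquad\langle a,x\rangle\ge1.\tag{4.1}$$
With $\psi$ from Lemma 2.7, its solutions are the zeros of the smooth convex function
$$g(x)=\psi(\langle a,x\rangle,Sx-b).\tag{4.2}$$

**Theorem 4.1.** *Assume that $b$ lies in the range of $S$ and $a$ does not lie in the range of $S^{\mathsf T}$. Fix any $\lambda>0$, and choose $\{\beta_n\}$ as in Theorem 3.3. With probability one, for almost every $x_1$, the sequence (1.3) for the function (4.2) converges to the minimum-norm solution of*
$$Sx=b,\qquad\langle a,x\rangle\ge\max\{1,\lambda\|S\|^2/2\}.\tag{4.3}$$

*Proof.* For each $Z\ge2$ there is $z_0$ with $Sz_0=b$ and $\langle a,z_0\rangle=Z$. By Lemma 2.7, we may take $L=\frac65\|A\|^2$ and $L_0=8\|A\|^2/Z$ in Lemma 2.1(3). Hence (H2) holds when $Z$ is large.

On the solution set of (4.1), $\nabla^2g(x)=S^{\mathsf T}S/\langle a,x\rangle$. So $U_\lambda$ is the set (4.3), and Theorem 3.3 gives the result. □

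## 5. Numerical example

**Example 5.1.** In Theorem 4.1, take $d=3$, $S=(1\ \ 1\ \ 0)$, $b=1$ and $a=(0,1,1)^{\mathsf T}$. Then $\|S\|^2=2$. The minimum-norm solution of $Sx=b$ has $\langle a,x\rangle=1/2$, so the inequality in (4.3) is active at $q_\lambda$. With $t=\max\{1,\lambda\}$, we find
$$q_\lambda=\tfrac13\,(2-t,\ 1+t,\ 2t-1)^{\mathsf T}.$$

| $\lambda$ | $q_\lambda$ | $\lVert q_\lambda\rVert^2$ |
|---|---|---|
| $0<\lambda\le1$ | $(1/3,\ 2/3,\ 1/3)$ | $2/3$ |
| $2$ | $(0,\ 1,\ 1)$ | $2$ |
| $5$ | $(-1,\ 2,\ 3)$ | $14$ |
| $20$ | $(-6,\ 7,\ 13)$ | $254$ |

Table 1: Exact limits given by Theorem 4.1.

Every limit in Table 1 solves (4.1), so the residual tends to zero for each step size. The limit is the minimum-norm solution only when $\lambda\le1$. A vanishing residual therefore does not reveal that the step size has changed the selected solution.
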